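# Noise-free spectrum estimation: which derivatives can be controlled together

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectrum estimator has the noise-free reconstruction property if, with high probability, it returns a constant when the spectral density is constant. We study a version that applies to every spectrum: for each $k$ in a set $S$, the $k$th derivative of the estimate should change sign no more often than that of the true spectral density. The orders 1 and 2 count local extremes and inflection points.

We work with second-order stationary series under a standard cumulant condition, and with Besov balls $B^m_{p,\infty}$, $m>1/p$. We determine all sets $S$ for which, on every such ball, the property can hold uniformly together with a near-minimax mean-square rate. They are the singletons and the pair $\{1,2\}$. For these sets we construct an estimator that attains the rate $(\log N/N)^{2m/(2m+1)}$, adaptively for $m$ below any prescribed bound. Every other set costs a power of $N$ on some balls, already for Gaussian series, and an infinite set rules out every polynomial rate. The results are asymptotic, and no fast algorithm is claimed.

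**Key words:** spectral density estimation, noise-free reconstruction, inflection points, multiscale confidence regions, Besov spaces, shape constraints.

## 1 Introduction

A spectral estimate is usually read through its shape. A peak suggests a cycle, and a shoulder suggests a second cycle that has not been resolved. One therefore wants an estimate that is accurate and does not show more of these features than the spectrum has. A small mean-square error gives no such assurance, since an arbitrarily small perturbation can create any number of inflection points.

Fryzlewicz, Nason and von Sachs (2008) pursued both aims by thresholding wavelet coefficients of the periodogram at multiples of its local averages. For one set of thresholds they proved the rate $(\log N/N)^{2m/(2m+1)}$ over Besov balls. They calibrated a second set, through distributional approximations, to give *noise-free reconstruction*: a flat spectrum should produce a flat estimate. The two properties concern different estimators, and the second says nothing about a spectrum that is not flat. This raises the question of how much freedom from noise a rate-optimal estimator can have.

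Two lines of work in nonparametric regression bear on the question. The first measures noise by smoothness norms. Donoho (1995) showed that soft thresholding is near-minimax and, with high probability, at least as smooth as the target. Such norms do not control the number of features.

The second line counts features. Donoho (1988) explained that lower confidence bounds for such counts are possible. Multiscale tests for them were developed by Dümbgen and Spokoiny (2001) and Dümbgen and Walther (2008). Davies and Kovac (2001, 2004) minimised the number of peaks subject to a fit to the data, including for spectra. The closest work to ours is Davies, Kovac and Meise (2009), who minimise the number of extremes, or of inflection points, over a multiscale confidence region. These two forms of regularisation give the local rates $(\log N/N)^{1/3}$ and $(\log N/N)^{2/5}$ between the features. Mammen (1991) studied least squares with a given number of sign changes of a derivative, and Riedel (2018) advocated piecewise convex fitting for spectra. We know of no published result that combines uniform control of inflection points with near-optimal rates at arbitrary smoothness, or that decides which features can be controlled together.

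We answer this question for sign changes of derivatives, under the cumulant condition of Fryzlewicz et al. (2008) and on Besov balls with $m>1/p$.

* Any single derivative can be kept free of excess sign changes at their rate of convergence.
* The first and second derivatives can be controlled simultaneously at that rate.
* No other combination can be controlled at that rate on all balls. The loss is a power of $N$.

The positive results rest on two deterministic inequalities, Propositions A.1 and A.2, which do not involve time series.

Section 2 gives the set-up and the ideas. Section 3 constructs the estimator and states its properties. Section 4 gives the lower bound and the classification. All proofs are in the Appendix.

## 2 Set-up and motivation

### 2.1 Problem set-up

We observe $X_1,\dots,X_N$ from a real, zero-mean, second-order stationary process with autocovariances $c_h$ and spectral density $f(\omega)=(2\pi)^{-1}\sum_h c_he^{-ih\omega}$. Functions of $\omega$ are $2\pi$-periodic, and $\|\cdot\|$ is the $L_2$ norm on the circle. We use the condition of Neumann (1996) and Fryzlewicz et al. (2008).

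**Assumption 2.1** *There are $C_0>0$ and $\gamma\ge0$ such that, for all $j\ge2$,*
$$\sup_{t_1}\sum_{t_2,\dots,t_j}|\operatorname{cum}(X_{t_1},\dots,X_{t_j})|\le C_0^j(j!)^{1+\gamma}.$$

The case $j=2$ shows that $f$ is continuous and bounded in terms of $C_0$ and $\gamma$. We do not need $f$ to be bounded away from zero.

Fix $C_0$ and $\gamma$. For $1\le p\le\infty$, $m>1/p$ and $R>0$, let $\mathcal F(m,p,R)$ be the class of processes that satisfy Assumption 2.1 and
$$\|f\|_{L_p}+\sup_{0<t\le1}t^{-m}\|\Delta_t^{\lfloor m\rfloor+1}f\|_{L_p}\le R .$$
Here $\Delta_t$ is the difference operator with step $t$. This is a ball of $B^m_{p,\infty}$, and differences of any higher order give an equivalent norm. The benchmark minimax rate is $N^{-2m/(2m+1)}$.

For continuous $u$, let $Z(u)$ be the number of sign changes of $u$ around the circle, zeros being ignored. For $u\in L_2$ and $t>0$, let $u_t$ be the convolution of $u$ with the wrapped normal density of variance $t^2$. Define
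$$Z_k(u)=\sup_{t>0}Z\big(u_t^{(k)}\big),\qquad k\ge1 .$$
By the Sturm–Pólya theorem, Gaussian convolution on the circle never increases $Z$ (Pólya, 1933). Also, weak convergence in $L_2$ implies pointwise convergence of the smoothed derivatives. Hence:

* **(Z1)** $Z_k(u_t)\le Z_k(u)$, and $Z_k(u)=Z(u^{(k)})$ for $u\in C^k$.
* **(Z2)** $Z_k$ is lower semicontinuous under weak convergence in $L_2$.

Thus $Z_1$ counts peaks and troughs, and $Z_2$ counts inflection points. For a polygon, they count the sign changes of the slopes and of the successive differences of the slopes.

**Definition 2.1** *Let $S$ be a nonempty set of positive integers. An estimator $\hat f$ is $S$-noise-free over a class of processes if, uniformly over that class,*
$$P\{Z_k(\hat f)\le Z_k(f)\text{ for all }k\in S\}\to1 .$$

On the circle, $Z_k(u)=0$ only for constant $u$. So an $S$-noise-free estimator reconstructs a flat spectrum as flat, with probability tending to one. Uniformity means that the guarantee also covers features at the limit of detectability.

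### 2.2 Counting features: existing approaches

For $\delta>0$, define the multiresolution norm
$$\|u\|_*=\sup_{I:\ |I|\le\delta}|I|^{-1/2}\Big|\int_Iu\Big|,\tag{1}$$
where $I$ runs over arcs. Norms of this type go back to Nemirovski (1985).

Suppose that a ball in this norm, centred at the data, covers $f$. The smallest value $\hat n_k$ of $Z_k$ on the ball is then a lower bound for $Z_k(f)$. This is the device of Davies et al. (2009). By (Z1), it is enough that the ball covers a Gaussian smoothing of $f$. The use of Gaussian smoothing in counting modes is due to Silverman (1981).

The difficulty is that $\|\cdot\|_*$ is much weaker than $\|\cdot\|$. A function $g$ attaining $\hat n_k$ need not be accurate in $L_2$. It is not evident that *any* accurate function has so few sign changes.

### 2.3 Motivation for our approach

We keep the number $\hat n_k$ and discard $g$. Put
$$\mathcal M_{k,n}=\{u\in L_2:\ u\text{ even},\ Z_k(u)\le n\}.$$
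Our main tool says that, if $P$ is an even piecewise polynomial with $K$ pieces and $g\in L_2$ is even, then
$$\operatorname{dist}_{L_2}\big(P,\mathcal M_{k,Z_k(g)}\big)\le C\,(K+1/\delta)^{1/2}\,\|P-g\|_* .\tag{2}$$
No smoothness is required of $g$. The proof separates $P$ from a convex cone containing $g$, and then replaces the separating function by a piecewise polynomial with $O(K)$ pieces. Statistically, (2) means that imposing the count $\hat n_k$ costs about as much as estimating $K$ parameters.

The pair $\{1,2\}$ is possible because least-squares removal of peaks replaces parts of a graph by horizontal chords, which cannot add inflection points.

For higher orders there is an obstruction. A local change to a function must preserve the first $l$ moments of its $l$th derivative. When $l\ge3$ these include a variance, and a sign constraint can prevent that variance from being lowered. The correction then spreads over a long interval. The same fact underlies Korovkin's (1960) saturation theorem for positive operators.

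## 3 Noise-free spectral density estimation

### 3.1 The periodogram statistic and its threshold

Put
$$b=N^{-1}\exp\big(\sqrt{\log N}\big),\qquad \delta=1/\log N .$$
With $\hat c_h=(N-|h|)^{-1}\sum_tX_tX_{t+|h|}$, let
$$Y(\omega)=\frac1{2\pi}\sum_{|h|\le N/2}e^{-b^2h^2/2}\,\hat c_h\,e^{-ih\omega}.$$
This is a bias-corrected and very lightly smoothed periodogram, whose mean is almost exactly $f_b$. Following the wavelet-Fisz principle, we estimate the noise level from local averages:
$$\hat F=\max_{|I|=\delta}\Big|\frac1\delta\int_IY\Big|,\qquad \lambda=2A_0(1+\hat F)\sqrt{\frac{\log N}{N}}.$$
Here $A_0$ is the absolute constant of Lemma A.3.

### 3.2 Construction of the estimator

Fix an integer $r\ge1$. Let $\mathcal P_K$ be the set of even functions that are polynomials of degree less than $r$ on each of at most $K$ arcs partitioning the circle. Write $\sigma_K(f)=\inf_{P\in\mathcal P_K}\|f-P\|$.

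1. For $k\in S$, let $\hat n_k=\min\{Z_k(g):\ g\in L_2\text{ even},\ \|Y-g\|_*\le\lambda\}$.
2. Among the members of $\bigcup_K\mathcal P_K$ with $\|Y-P\|_*\le2\lambda$ and $\|P\|\le\log N$, let $\hat P$ have the fewest pieces. If there are none, put $\hat P=0$.
3. Let $\hat q$ be an $L_2$-nearest point to $\hat P$ in $\bigcap_{k\in S}\mathcal M_{k,\hat n_k}$, and put $\hat f=\hat q_b$.

The set in Step 3 contains $0$ and is weakly closed by (Z2), so a nearest point exists. Any measurable choice of minimisers may be used. Step 2 is a piecewise polynomial form of the multiscale segmentation studied by Li, Guo and Munk (2019). The final estimate is even and real-analytic, so $Z_k(\hat f)$ is an ordinary count of sign changes.

### 3.3 Noise-free reconstruction at a near-optimal rate

**Theorem 3.1** *Let $S$ be a singleton or $S=\{1,2\}$. Consider a family of processes that satisfy Assumption 2.1 with the same constants and have equicontinuous spectral densities. There is a constant $C$ such that, for all large $N$ and every process in the family, the following hold with probability at least $1-CN^{-2}$:*
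$$Z_k(\hat f)\le Z_k(f)\quad\text{for all }k\in S,\tag{3}$$
$$\|\hat f-f\|^2\le C\Big[\min_{K\ge1}\Big\{\sigma_K(f)^2+\frac{K\log N}{N}\Big\}+\|f-f_b\|^2+\frac{\log^2N}{N}\Big].\tag{4}$$
*In particular, for $1\le p\le\infty$, $1/p<m<r$ and $R>0$, the estimator is $S$-noise-free over $\mathcal F(m,p,R)$, and*
$$\sup_{\mathcal F(m,p,R)}E\|\hat f-f\|^2=O\big((\log N/N)^{2m/(2m+1)}\big).\tag{5}$$

The estimator does not use $m$, $p$, $R$, $C_0$ or $\gamma$. No relation between $m$ and $S$ is required. For example, inflection points can be controlled for a spectrum with cusps, and also for a spectrum with ten derivatives, each at its own rate.

A single process satisfying Assumption 2.1 is an admissible family, and (4) shows that $\hat f$ is consistent for it. By (3) and (Z2), whenever $k\in S$ and $Z_k(f)$ is finite, $P\{Z_k(\hat f)=Z_k(f)\}\to1$.

## 4 Limits of noise-free reconstruction

The next theorem applies to all estimators. It asks for control of sign changes only for Gaussian processes in one known ball, and only with probability $3/4$.

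**Theorem 4.1** *Let $1\le k<l$ with $l\ge3$, and let $1\le p\le\infty$, $m>1/p$ and $R>0$. Put*
$$d=\min(l-1,\,k+2),\qquad s=\max(m-1/p,\ d).$$
*There is $c>0$ such that the following holds for all large $N$. If an estimator $\hat f$ satisfies*
$$P\{Z_k(\hat f)\le Z_k(f),\ Z_l(\hat f)\le Z_l(f)\}\ge3/4$$
*for every Gaussian process in $\mathcal F(m,p,R)$, then for one of these processes*
$$E\|\hat f-f\|^2\ge c\,N^{-2(s-d+2)/(2s+1)}.\tag{6}$$

If $l=3$, then $d=2$ and the exponent is $2s/(2s+1)$. This is smaller than $2m/(2m+1)$ whenever $m>2$ and $p<\infty$.

If $l\ge4$, then $d\ge3$. The exponent is at most $4/7$ when $s=d$, and at most $2(s-1)/(2s+1)$ with $s\le m$ otherwise. So a power of $N$ is lost on every ball with $m\ge1$.

If $S$ is infinite, it contains pairs with $d$ arbitrarily large, and their exponents $4/(2d+1)$ tend to zero. Together with Theorem 3.1, these observations give the classification.

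**Corollary 4.1** *For a nonempty set $S$ of positive integers, the following are equivalent.*

*(i) On every class $\mathcal F(m,p,R)$ with $m>1/p$, some $S$-noise-free estimator has maximal risk at most $N^{-2m/(2m+1)+o(1)}$.*

*(ii) $S$ is a singleton or $S=\{1,2\}$.*

*If $S$ is infinite, no $S$-noise-free estimator has maximal risk $O(N^{-a})$ on any of these classes, for any $a>0$.*

We do not claim that the logarithm in (5) is necessary, or that the exponents in (6) are sharp. The guarantee (3) bounds the number of features and does not give a confidence interval for each of them. The constant $A_0$ has not been optimised, and we do not address efficient computation.

## A Proofs

In Sections A.1 and A.2, constants depend only on $k$, $r$ and the polynomial degrees involved.

### A.1 Auxiliary results

**Lemma A.1** *If $\varphi$ is a piecewise polynomial of bounded degree with $K$ pieces, then for $u\in L_2$,*
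$$|\langle\varphi,u\rangle|\le C(K+1/\delta)^{1/2}\|\varphi\|\,\|u\|_*.$$

**Proof.** Subdivide the pieces into $O(K+1/\delta)$ arcs $I$ of length at most $\delta$. On each, integration by parts and equivalence of norms on polynomials give
$$\Big|\int_I\varphi u\Big|\le\Big(\sup_I|\varphi|+\int_I|\varphi'|\Big)|I|^{1/2}\|u\|_*\le C\|\varphi\|_{L_2(I)}\|u\|_*.$$
Sum over $I$ and apply the Cauchy–Schwarz inequality. □

The next lemma replaces a nonnegative function by one of bounded complexity. It retains the sign, the boundary data and one integral inequality.

**Lemma A.2** *Let $J$ be a compact interval, and let $\Phi\ge0$ belong to the Sobolev space $H^k(J)$. Let $w$ be a polynomial of degree less than $r$ that does not change sign on $J$. There is a piecewise polynomial $\Psi\in H^k(J)$, with at most $C$ pieces of degree at most $C$, such that*

*(a) $\Psi\ge0$;*

*(b) $\Psi^{(j)}=\Phi^{(j)}$ at both ends of $J$, for $0\le j<k$;*

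*(c) $\|\Psi^{(k)}\|_{L_2(J)}\le C\|\Phi^{(k)}\|_{L_2(J)}$;*

*(d) $\int_J(\Psi-\Phi)w\ge0$.*

**Proof.** If $\Phi^{(k)}=0$, take $\Psi=\Phi$. Otherwise rescale so that $J=[0,1]$ and $\|\Phi^{(k)}\|_{L_2}=1$. Put $a=k-1/2$, and let $T(x)=\sum_{j<k}\tau_jx^j$ be the Taylor polynomial of $\Phi$ at $0$. Then
$$|\Phi(x)-T(x)|\le x^a,\qquad\text{so that}\qquad T(x)\ge-x^a.\tag{7}$$

We use two elementary facts on $[0,1]$. The first follows from Taylor's formula and the product rule, and the second from compactness.

* **(F1)** For fixed $\chi\in C^k$, $\|(\chi u)^{(k)}\|_{L_2}\le C(\sup|u|+\|u^{(k)}\|_{L_2})$.
* **(F2)** For a fixed bounded $\beta\ge0$ with positive integral, $\int\beta|T||w|\ge c\sup|T|\,\sup|w|$.

*Step 1: one endpoint.* We construct a piecewise polynomial $U\ge0$ with boundedly many pieces, with Taylor polynomial $T$ at $0$, and with
$$\|U^{(k)}\|_{L_2}\le C,\qquad |U(x)-\Phi(x)|\le C_1x^a.\tag{8}$$
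If $T=0$, take $U=0$.

Otherwise, call a scale $\rho\in\{1,\frac12,\frac14,\dots\}$ *regular* if, throughout $[\rho/2,\rho]$, one monomial of $T$ has modulus at least twice the sum of the moduli of the others. The ratio of two nonzero monomials changes monotonically, by a factor between $2$ and $2^{k-1}$ from one scale to the next. Hence only boundedly many scales are irregular.

Suppose that a monomial with $\tau_j<0$ dominates at a regular scale $\rho$. By (7), $|\tau_j|\le2\rho^{a-j}$. Since $a>j$, there is a smallest such scale, which we call $\rho_j$. Let $\mathcal R$ consist of the irregular scales and the $\rho_j$. Its cardinality is bounded. Define
$$V_\rho(x)=\frac{x^k-(x-\rho)_+^k}{k!\,\rho^{1/2}}.$$
Then $V_\rho\ge0$, $\|V_\rho^{(k)}\|_{L_2}=1$, and $V_\rho(x)\ge c\rho^{1/2}x^{k-1}$ for $x\ge\rho/2$. There are three cases for $x\in[\rho/2,\rho]$.

* At an irregular scale, $T\ge-\rho^a\ge-CV_\rho$.
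* At a regular scale with a positive dominant monomial, $T\ge0$.
* At a regular scale with a negative dominant monomial $\tau_jx^j$, we have $x\ge\rho_j/2$. So $T(x)\ge-3\rho_j^{a-j}x^j\ge-CV_{\rho_j}(x)$.

Thus $U=T+C\sum_{\rho\in\mathcal R}V_\rho$ is nonnegative. It satisfies the first bound in (8), and the second follows from Taylor's formula. Let $\tilde U$ be the corresponding function for the endpoint $1$.

*Step 2: joining the ends.* Fix a piecewise polynomial $\chi\in C^k(\mathbb R)$ with values in $[0,1]$, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Put
$$\beta=\chi(1-\chi),\qquad W=\chi U+(1-\chi)\tilde U .$$
Then $|W-\Phi|\le C_1$. The function $W$ satisfies (a) and (b), and also (c), by (F1) applied to $U-\tilde U$. If $w\ge0$, then $\Psi=W+C\beta$ satisfies (d) for $C$ large enough, by (F2) with $T$ replaced by $1$.

*Step 3: the case $w\le0$.* We now need $\int\Psi|w|\le\int\Phi|w|$. Let $\tau=\sup_{[0,1]}|T|$, and let $L$ be a large constant.

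Suppose first that $\tau\ge L$. Take $\Psi=W(1-L\beta/\tau)$. This satisfies (a) and (b), and (F1) applied to $W/\tau$ gives (c). Since $W\ge|T|-C_1-1$, (F2) gives
$$\int(W-\Psi)|w|\ge(cL-C_1-1)\sup|w|.$$
For $L$ large this is at least $C_1\sup|w|\ge\int(W-\Phi)|w|$, which proves (d).

Suppose now that $\tau<L$. The Taylor polynomials at both ends are then bounded by $L+2$ on $[0,1]$. We define $\Psi$ on $[0,1/2]$ so that it vanishes near $1/2$, and treat $[1/2,1]$ symmetrically. If $T=0$, take $\Psi=0$ on $[0,1/2]$.

Otherwise, let $\rho$ be the largest number in $(0,1/2]$ with $\sup_{[0,\rho]}|T|\ge L\rho^a$. It exists because $\deg T<a$. By maximality, or by the bound $L+2$ if $\rho=1/2$, we also have $\sup_{[0,\rho]}|T|\le C\rho^a$. Take
$$\Psi(x)=U(x)\chi(2x/\rho).$$
Properties (a) and (b) are clear, and (c) follows from (F1) rescaled to $[0,\rho]$. Write $w^*=\sup_{[0,\rho]}|w|$. By (8),
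$$\int_0^{1/2}\Psi|w|\le\int_0^{\rho/2}\Phi|w|+C_1\rho^{a+1}w^*.$$
By (7) and the rescaled form of (F2),
$$\int_{\rho/2}^{\rho}\Phi|w|\ge(cL-1)\rho^{a+1}w^*.$$
For $L$ large, these two inequalities give (d). □

### A.2 Imposing one count

**Proposition A.1** *Inequality (2) holds for every $k\ge1$, $P\in\mathcal P_K$ and even $g\in L_2$, with $C$ depending only on $k$ and $r$.*

**Proof.** Join the pieces of $P$ by Hermite interpolation across short arcs. This shows that $P$ is an $L_2$ limit of $C^k$ piecewise polynomials with $2K$ pieces of bounded degree. By (Z1) and (Z2), $Z_k(P)\le C_2K$. So we may assume $Z_k(g)\le C_2K$, since otherwise the distance is zero.

Replacing $g$ by $g_t$ and letting $t\to0$, we may also assume that $g$ is analytic. Here we use (Z1) and $\|\cdot\|_*\le\|\cdot\|$.

Put $n=Z_k(g)$. Let $\epsilon$ be the $\pm1$-valued step function with $n$ jumps such that $\epsilon g^{(k)}\ge0$, taking $\epsilon=1$ if $g$ is constant. Let $\mathcal K$ be the $L_2$ closure of
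$$\{u\in C^\infty:\ \epsilon u^{(k)}\ge0\}.$$
This is a closed convex cone. It contains $g$ and the constants, is invariant under $\omega\mapsto-\omega$, and has $Z_k\le n$ throughout. The projection $\Pi P$ of $P$ onto $\mathcal K$ is unique, hence even, and so lies in $\mathcal M_{k,n}$. The residual $\varphi=P-\Pi P$ satisfies
$$\langle\varphi,P\rangle=\|\varphi\|^2,\qquad \langle\varphi,u\rangle\le0\quad(u\in\mathcal K).$$

In particular, $\varphi$ has mean zero. Thus $\varphi=(-1)^{k+1}\Phi^{(k)}$ for a periodic $\Phi\in H^k$, determined up to a constant. Integration by parts gives $\int\Phi v\ge0$ for every smooth $v$ with mean zero and $\epsilon v\ge0$. Let $v$ approach a difference of two unit point masses. We find that $\Phi(x)\ge\Phi(y)$ whenever $\epsilon(x)=1$ and $\epsilon(y)=-1$. The constant can therefore be chosen so that $\epsilon\Phi\ge0$.

Cut the circle at the jumps of $\epsilon$, at the knots of $P$, and at the sign changes of $P^{(k)}$ within its pieces. This gives $O(K)$ arcs $J$. On each, apply Lemma A.2 to $\epsilon\Phi$ with $w=-\epsilon P^{(k)}$, and multiply the result by $\epsilon$.

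By (b), the results join to a periodic $\Psi\in H^k$, and by (a), $\epsilon\Psi\ge0$. The function $\psi=(-1)^{k+1}\Psi^{(k)}$ is a piecewise polynomial with $O(K)$ pieces, and $\|\psi\|\le C\|\varphi\|$ by (c). Integration by parts gives
$$\langle\psi,g\rangle=-\int\Psi g^{(k)}\le0,\qquad 
\langle\psi-\varphi,P\rangle=-\sum_J\int_J(\Psi-\Phi)P^{(k)}\ge0 .$$
In the second formula the boundary terms vanish by (b), and the inequality is (d). Hence, by Lemma A.1,
$$\|\varphi\|^2\le\langle\psi,P-g\rangle\le C(K+1/\delta)^{1/2}\|\varphi\|\,\|P-g\|_*.\qquad\square$$

### A.3 Combining peaks and inflection points

**Proposition A.2** *For all even $u,v\in L_2$ there is an even $q\in L_2$ with*
$$Z_1(q)\le Z_1(u),\qquad Z_2(q)\le Z_2(v),\qquad \|q-v\|\le\|u-v\|.$$

**Proof.** By smoothing and taking a weak limit, it suffices to treat smooth $u$ and $v$.

We first note that a polygon inscribed in the graph of a smooth or polygonal function $y$ has $Z_2$ at most $Z_2(y)$. Indeed, its slopes are averages of $y'$ over consecutive arcs. If $2j$ of these averages go alternately up and down around the circle, then so do the values of $y'$ at suitable points of those arcs.

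Let $u_i$ and $v_i$ be the values of $u$ and $v$ at $\pi i/M$, for $i$ modulo $2M$. Consider the even sequences $(q_i)$ whose successive differences have at most $Z_1(u)$ sign changes. They form a closed set that contains $(u_i)$. Choose $(q_i)$ in this set to minimise $\sum(q_i-v_i)^2$.

Moving one value, together with its mirror image, slightly towards a neighbouring value keeps the sequence in the set. This is because the new sequence samples the old polygon in the same cyclic order. Minimality therefore gives, for neighbours $i$ and $i'$,
$$q_i<q_{i'}\quad\Longrightarrow\quad v_i\le q_i<q_{i'}\le v_{i'}.\tag{9}$$
(Property (9) defines a *leveling* in the sense of Meyer, 2004.)

Let $\bar v$ be the polygon through the $v_i$. On each grid cell, define $\bar q$ by truncating $\bar v$ to the interval with endpoints $q_i$ and $q_{i+1}$. By (9), $\bar q$ is continuous, takes the values $q_i$ on the grid, and is monotone on each cell. Hence $Z_1(\bar q)\le Z_1(u)$.

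Moreover, $\bar q$ is locally constant wherever it differs from $\bar v$. So it is either constant or a polygon inscribed in $\bar v$. In both cases $Z_2(\bar q)\le Z_2(\bar v)\le Z_2(v)$.

Finally, $|\bar q-v|\le|q_i-v_i|+O(1/M)$ on the $i$th cell. Therefore $\|\bar q-v\|\le\|u-v\|+o(1)$ as $M\to\infty$. By (Z2), a weak limit point has the required properties. □

### A.4 Proof of Theorem 3.1

The probabilistic input is one deviation bound. Its proof uses the cumulant method for quadratic forms, as in Neumann (1996).

**Lemma A.3** *Under Assumption 2.1, put $F=\sup f$. There is an absolute constant $A_0$ such that*
$$P\Big\{\|Y-f_b\|_*>A_0(1+F)\sqrt{\log N/N}\Big\}\le CN^{-2},$$
*where $C$ depends only on $C_0$ and $\gamma$.*

**Proof.** We may take $N$ large. Since $\sup|EY-f_b|\le Ce^{-b^2N^2/8}$, it suffices to bound $Y-EY$. For an arc $I$ with $|I|\le\delta$, put
$$\xi_I=N^{1/2}|I|^{-1/2}\int_I(Y-EY).$$
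This is the centred quadratic form with matrix $A_{st}=N^{-1/2}a_{s-t}$, where
$$a_h=\frac{N e^{-b^2h^2/2}}{2\pi(N-|h|)}\,|I|^{-1/2}\int_I\cos(h\omega)\,d\omega\qquad(|h|\le N/2)$$
and $a_h=0$ otherwise. Parseval's identity gives $\sum a_h^2\le1$. Also,
$$\alpha_\infty:=\max|a_h|\le|I|^{1/2},\qquad 
\alpha_1:=\sum|a_h|\le C\min\big(|I|^{-1/2}\log N,\ |I|^{1/2}/b\big).$$
Thus $\alpha_1\alpha_\infty\le C\log N$ and $\alpha_1^2\le Cb^{-1}\log N$.

By the product formula for cumulants (Brillinger, 1981, Theorem 2.3.2), $\operatorname{cum}_j(\xi_I)$ is a sum over indecomposable partitions of $j$ pairs of time indices. Since $EX_t=0$, a contributing partition has $\nu\le j$ blocks. Regard the blocks as vertices and the pairs as edges of a connected graph, and choose a spanning tree.

Bound the coefficient on each edge outside the tree by $\alpha_\infty$. Then sum over the blocks, starting from the leaves and using Assumption 2.1. Each tree edge contributes $\alpha_1$, and the last free index contributes $N$. The partition therefore contributes at most
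$$N^{1-j/2}\alpha_1^{\nu-1}\alpha_\infty^{j-\nu+1}C_0^{2j}\{(2j)!\}^{1+\gamma}.$$
There are at most $(2j)!$ partitions, and $\alpha_\infty\le\alpha_1$. Hence
$$|\operatorname{cum}_j(\xi_I)|\le C^j\{(2j)!\}^{2+\gamma}(\log N)\Big(\frac{\log N}{Nb}\Big)^{(j-2)/2}.$$
Put $H=2\lceil\log N\rceil$. Since $Nb$ exceeds every power of $\log N$, this bound is at most $H^{-j/2}$ for $3\le j\le H$.

For $j=2$, the one-block partition contributes $O(\alpha_\infty^2)=O(\delta)$. The others contribute $2\operatorname{tr}\{(A\Sigma)^2\}\le2(2\pi F)^2$, where $\Sigma$ is the covariance matrix of the sample. So $\operatorname{var}\xi_I\le V:=80(1+F)^2$. Expressing moments through cumulants, with $t=(H/V)^{1/2}$, we obtain
$$E\xi_I^H\le H!\,t^{-H}\exp\Big(\sum_{j=2}^H\frac{|\operatorname{cum}_j(\xi_I)|t^j}{j!}\Big)\le H!\,(V/H)^{H/2}e^{H/2+1}\le(VH)^{H/2}.$$
By Markov's inequality, $P\{|\xi_I|>e^6\sqrt{VH}\}\le N^{-12}$. Apply this to the $O(N^5)$ dyadic arcs with $N^{-5}\le|I|\le\delta$.

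For shorter arcs, use $\sup|Y|\le C\sum X_t^2$. With probability $1-O(N^{-2})$ this sum is at most $N^2$, and then $|\xi_I|\le C$ for all such arcs.

Finally, any arc $I$ is, up to a null set, a disjoint union of dyadic arcs $I'$, with at most two of each length. They satisfy $\sum|I'|^{1/2}\le7|I|^{1/2}$, and the lemma follows. □

**Proof of Theorem 3.1.** Work on the event where the bound of Lemma A.3 holds. By equicontinuity, $|\hat F-F|\le1/2$ on this event for large $N$, uniformly over the family. Hence
$$\|Y-f_b\|_*\le\lambda,\qquad \lambda^2\asymp\log N/N .$$
So $f_b$ is admissible in Step 1. By (Z1),
$$Z_k(\hat f)\le\hat n_k\le Z_k(f_b)\le Z_k(f),$$
which is (3).

*The pilot.* Let $B$ denote the bracket in (4). It is bounded, as the choice $K=1$ shows. Choose $K$ and $P_0\in\mathcal P_K$ with $\|f_b-P_0\|^2+K\lambda^2\le CB$.

Subdivide the pieces symmetrically so that $\int(f_b-P_0)^2\le\lambda^2/4$ on each. Then add a constant on each piece so that the residual has mean zero there. This gives $P\in\mathcal P_{K'}$ with
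$$\|f_b-P\|^2+(K'+1/\delta)\lambda^2\le CB.\tag{10}$$
In the integral of $f_b-P$ over an arc, only two incomplete pieces can contribute. Hence $\|f_b-P\|_*\le\lambda$. Thus $P$ is admissible in Step 2, and $\hat P$ has at most $K'$ pieces. Lemma A.1 with $\varphi=u=\hat P-P$ gives
$$\|\hat P-P\|\le C(K'+1/\delta)^{1/2}\lambda .$$

*The projection.* Let $g$ attain $\hat n_k$. Then $\|\hat P-g\|_*\le3\lambda$, so Proposition A.1 gives
$$\operatorname{dist}(\hat P,\mathcal M_{k,\hat n_k})\le C(K'+1/\delta)^{1/2}\lambda .$$
For a singleton $S$, this bounds $\|\hat q-\hat P\|$. For $S=\{1,2\}$, let $u$ and $v$ be nearest points to $\hat P$ in $\mathcal M_{1,\hat n_1}$ and $\mathcal M_{2,\hat n_2}$. Proposition A.2 gives a point of the intersection within $\|u-\hat P\|+2\|v-\hat P\|$ of $\hat P$.

In both cases (10) yields $\|\hat q-f\|^2\le CB$. Since $\|\hat f-f\|\le\|\hat q-f\|+\|f_b-f\|$, we obtain (4).

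*Besov balls.* For $1/p<m<r$, the ball is bounded in a Hölder space, so it is equicontinuous. It is also bounded in $B^{\min(m,1/2)}_{2,\infty}$, so $\|f-f_b\|^2\le Cb^{\min(2m,1)}$. This is negligible compared with (5).

The free-knot approximation theorem gives $\sigma_K(f)\le CK^{-m}$ uniformly over the ball (Birman and Solomyak, 1967; DeVore, 1998). We apply it on $[0,\pi]$ and reflect. Now take $K\asymp(N/\log N)^{1/(2m+1)}$ in (4).

On the exceptional event, $\|\hat f\|\le2\|\hat P\|\le2\log N$. Its contribution to the risk is $O(N^{-2}\log^2N)$, and (5) follows. □

### A.5 Proof of Theorem 4.1

We construct two spectra that cannot be told apart. One has few sign changes of order $l$, and the other has few of order $k$. We then show that a function sharing both properties is far from them.

*Step 1: a background.* Use the coordinate $x=\omega-\pi/2$ on $[0,\pi]$, and extend all functions evenly in $\omega$. Call $\{|x|\le1\}$ the *window*. Let $\theta(t)=e^{-1/t}$ for $t>0$ and $\theta(t)=0$ otherwise. Put
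$$h(\omega)=c_1\big\{2+\theta(-\cos\omega-\sin1)+(-1)^k\theta(\cos\omega-\sin1)\big\}.$$
This function is smooth, at least $c_1$, and constant on the window. It is analytic outside the window and its mirror image.

For some small $\eta>0$, the derivatives $h^{(k)}$ and $h^{(l)}$ have no zeros on $1<|x|\le1+2\eta$. There, $h^{(k)}$ is positive on both sides. The sign of $h^{(l)}$ is $(-1)^{l-k}$ on the left and positive on the right. In particular, $Z_k(h)$ and $Z_l(h)$ are finite.

We claim that there is $\varepsilon_0>0$ such that, if $q$ is smooth and
$$\|q-h\|\le\varepsilon_0,\qquad Z_k(q)\le Z_k(h),\qquad Z_l(q)\le Z_l(h),\tag{11}$$
then on the window
$$q^{(k)}\ge0,\qquad (x-y)\,q^{(l)}(x)\ge0\ \text{ for some }y\in[-1,1],\tag{12}$$
with $y=-1$ if $l-k$ is even.

To see this, let $j\in\{k,l\}$. Choose finitely many disjoint arcs on which $h^{(j)}$ has no zeros and which display all its sign changes. Include one just outside each end of the window. Testing against nonnegative bumps shows that, for small $\varepsilon_0$, $q^{(j)}$ has the same strict sign at some point of each arc. These points use up all the sign changes that (11) permits, and (12) follows.

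*Step 2: the two spectra.* Choose a smooth profile $\phi$ on $\mathbb R$ as follows.

* If $l=k+1$, let $\phi=0$ on $(-\infty,-1]$ and $\phi=1$ on $[1,\infty)$. Let it first decrease and then increase, with a trough so deep that $\int(t-1)^2\phi'(t)\,dt=2\int_{-1}^1(1-t)\phi(t)\,dt<0$.
* If $l=k+2$, let $\phi$ be even and convex, with $\phi(t)=|t|-1$ for $|t|\ge1/4$.
* If $l\ge k+3$, let $\phi(t)=t^2-1$.

Let $\Lambda^{(k)}=\phi$. On each of the half-lines $t\le-1$ and $t\ge1$, $\Lambda$ is a polynomial of degree at most $d$, and $d<l$.

There is a smooth, compactly supported $D$ with $\phi+D^{(k)}\ge0$. Indeed, $\phi\ge0$ outside $[-1,1]$ and $\phi\ge1$ on $[2,\infty)$. First add a nonnegative bump that removes the negative part. Then subtract a smooth function supported on $[L,2L]$ that has the same moments of orders $0,\dots,k-1$ as the bump. By scaling, this function can be taken of size $O(1/L)$, so nonnegativity is retained for large $L$. The total correction has $k$ vanishing moments, and is therefore of the form $D^{(k)}$.

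Let $\zeta$ be a smooth cut-off, equal to $1$ for $|x|\le1+\eta$ and to $0$ for $|x|\ge1+2\eta$. Put
$$w=N^{-1/(2s+1)},\qquad A=c_2w^{s-d},$$
$$f^0=h+Aw^d\zeta(x)\Lambda(x/w),\qquad f^1=f^0+Aw^dD(x/w).$$
For small $c_2$ and large $N$,
$$Z_l(f^0)=Z_l(h),\qquad Z_k(f^1)=Z_k(h).\tag{13}$$
On the window, no sign change is added, by the choice of $\phi$ and $D$. On $1\le|x|\le1+\eta$, the perturbation has zero $l$th derivative and nonnegative $k$th derivative. On $1+\eta\le|x|\le1+2\eta$, its derivatives are $O(c_2)$, whereas $h^{(k)}$ and $h^{(l)}$ are bounded away from zero.

*Step 3: membership and closeness.* Let $u(x)$ be $Aw^d\Lambda(x/w)$ or $Aw^dD(x/w)$, and take an integer $n>\max(m,d)$. Since $u^{(n)}$ is supported within $O(w)$ of $0$,
$$\|\Delta_t^nu\|_{L_p}\le
\begin{cases}CAt^nw^{d-n+1/p},&t\le w,\\ CAt^{d+1/p},&w<t\le1.\end{cases}$$
Both bounds are at most $Cc_2t^m$, because $s\ge d$ and $s+1/p\ge m$. Where $\zeta$ varies, all derivatives of the perturbation are $O(c_2)$. So both perturbations have Besov norm $O(c_2)$.

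As $d\ge2$, their $C^2$ norms are also $O(c_2)$. The autocovariances of $f^0$ and $f^1$ therefore have absolute sum $O(c_1+c_2)$. Choose $c_1$ and then $c_2$ small. Then $f^0,f^1\ge c_1/2$, both Gaussian processes lie in $\mathcal F(m,p,R)$, and $\|f^0-h\|\le\varepsilon_0/2$.

The two covariance matrices have eigenvalues at least $\pi c_1$. Their difference has squared Frobenius norm at most
$$2\pi N\|f^1-f^0\|^2\le Cc_2^2Nw^{2s+1}=Cc_2^2 .$$
The Kullback–Leibler divergence between the two samples is thus $O(c_2^2/c_1^2)$. For small $c_2$, their total variation distance is at most $1/4$. By the hypothesis of the theorem and (13), under $f^0$,
$$P\{Z_k(\hat f)\le Z_k(h),\ Z_l(\hat f)\le Z_l(h)\}\ge\tfrac34+\tfrac12-1=\tfrac14.\tag{14}$$

*Step 4: both constraints force a large error.* We show that
$$Z_k(q)\le Z_k(h),\quad Z_l(q)\le Z_l(h)\quad\Longrightarrow\quad\varepsilon:=\|q-f^0\|\ge cAw^2.\tag{15}$$
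By (Z1) we may assume that $q$ is smooth. We may also assume $\varepsilon\le\varepsilon_0/2$, so that (12) holds.

Put $e=q-f^0$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(-3/4,3/4)$ and equal to $1$ on $[-1/2,1/2]$. By integration by parts, the integral of $e^{(j)}$, $j\le l$, against a compactly supported test function with bounded $C^l$ norm is $O(\varepsilon)$.

*Case $l=k+1$.* On the window, $(f^0)^{(k)}=A\phi(x/w)$, which vanishes on $(-1,-3/4)$. Testing against a bump there gives a point $x_0\in(-1,-3/4)$ with $q^{(k)}(x_0)\le C\varepsilon$.

By (12), $q^{(k)}$ is nonnegative, and it first decreases and then increases. Its total decrease on $[x_0,1]$ is therefore at most $C\varepsilon$. Consequently,
$$-C\varepsilon\le\int(x-w)^2\chi\,q^{(l)}=Aw^2\int(t-1)^2\phi'(t)\,dt+O(\varepsilon).$$
The last integral is a negative constant, which gives (15).

*Case $l=k+2$.* Here $q^{(l)}\ge0$ and $(f^0)^{(k)}=Aw\,\phi(x/w)$ on the window. Thus $e^{(k)}(0)\ge\frac34Aw$. Also, on the window, $(f^0)^{(l)}$ is nonnegative, has integral $2A$, and is supported in $[-w/4,w/4]$.

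The second derivative of $|x|\chi$ is twice the unit mass at $0$ plus a smooth function. Hence
$$\int|x|\chi\,q^{(l)}\ge\int|x|\chi\,e^{(l)}=2e^{(k)}(0)+O(\varepsilon)\ge\tfrac32Aw-C\varepsilon .$$
On the other hand, $|x|\le x^2/w+w/4$ gives
$$\int|x|\chi\,q^{(l)}\le\tfrac18Aw+\tfrac12Aw+C\varepsilon/w .$$
These two inequalities give (15).

*Case $l\ge k+3$.* Here $(f^0)^{(k)}=A(x^2-w^2)$ on the window. So $e^{(k)}(0)\ge Aw^2$, and $e^{(l)}=q^{(l)}$ there. By (12),
$$\int|x-y|\,\chi\,|e^{(l)}|=\int(x-y)\chi\,e^{(l)}=O(\varepsilon).$$
Put $j=l-k-1$. Integrating by parts $j+1$ times,
$$j!\,|e^{(k)}(0)|\le\Big|\int x_+^j\,\chi\,e^{(l)}\Big|+C\varepsilon .$$
Write $x_+^j=y_+^j+(x_+^j-y_+^j)$. The constant term contributes $O(\varepsilon)$. So does the other term, because $|x_+^j-y_+^j|\le j|x-y|$. This gives (15).

Finally, (14) and (15) show that, under $f^0$,
$$E\|\hat f-f^0\|^2\ge cA^2w^4=c'N^{-2(s-d+2)/(2s+1)}.\qquad\square$$
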